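\documentclass[11pt]{article}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vg}{\bm{g}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vDelta}{\bm{\Delta}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\avg}{avg}

\title{Implicit Bias of AdamW: A Short Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
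Xie and Li showed that when full-batch AdamW converges, with $\beta_1\le\beta_2$ and non-increasing learning rates of infinite sum, its limit is a KKT point of the loss under an $\ell_\infty$ norm constraint. The hard part is that the limit satisfies the constraint, since a single Adam update can be larger than $1$. We give a short proof of their theorem under the same assumptions. It rests on a one-step inequality: the squared update is at most $1+c\ln(z_t/z_{t-1})$, where $z_t$ is a moving average of the second moment and $c\ge0$ depends only on $\beta_1$ and $\beta_2$. The inequality takes three displayed lines to prove, and its error term telescopes.
\end{abstract}

\section{Introduction}\label{sec:intro}

AdamW \citep{loshchilov} combines Adam \citep{kingma} with decoupled weight decay and is a standard optimizer for language models. Fix a loss $L$, a weight decay factor $\lambda>0$, parameters $\beta_1,\beta_2\in(0,1)$ and learning rates $\{\eta_t\}_{t=1}^\infty$. Starting from $\vx_0$ and $\vm_0=\vv_0=\bm 0$, full-batch AdamW performs the coordinate-wise updates
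\begin{equation}\label{eq:adamw}
\begin{aligned}
\vg_t&=\nabla L(\vx_{t-1}),\\
\vm_t&=\beta_1\vm_{t-1}+(1-\beta_1)\vg_t,\\
\vv_t&=\beta_2\vv_{t-1}+(1-\beta_2)\vg_t^2,\\
\vx_t&=\vx_{t-1}-\eta_t(\vDelta_t+\lambda\vx_{t-1}),\qquad \vDelta_t=\vm_t/\sqrt{\vv_t}.
\end{aligned}
\end{equation}
No constraint appears in these updates. Nevertheless, \citet{xieli} proved that one governs every possible limit.

\begin{theorem}[{\citealp[Theorem 1.1]{xieli}}]\label{thm:main}
Let $L:\mathbb R^d\to\mathbb R$ be continuously differentiable, let $\beta_1\le\beta_2<1$, and let $\{\eta_t\}_{t=1}^\infty$ be non-increasing with $\sum_t\eta_t=\infty$. Suppose that AdamW, started at an arbitrary $\vx_0$, converges to $\vx_\infty$. Then $\vx_\infty$ is a KKT point of $\min_{\norm{\vx}_\infty\le1/\lambda}L(\vx)$. When $L$ is convex, $\vx_\infty$ is a minimizer of this problem.
\end{theorem}

The theorem would be easy if $\norm{\vDelta_t}_\infty\le1$ held at every step, as it does for sign gradient descent (SignGD). This can fail when $\beta_1<\beta_2$. \citet{xieli} therefore bound the weighted average of the whole history of updates, and then estimate an error term that couples the second moments with all later learning rates. This suggests a question:
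\begin{quote}
Can the excess of each update over $1$ be accounted for in the step where it occurs?
\end{quote}
It can. Work in one coordinate, and let $z_t$ be the moving average of $v_t$ with parameter $\beta_1$. We show that
\[
\Delta_t^2\le1+c\,(\ln z_t-\ln z_{t-1})
\]
for a constant $c\ge0$. Thus an update larger than $1$ forces $\ln z_t$ to increase. Along a convergent trajectory $\ln z_t$ is bounded above, and hence so is the accumulated excess.

\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:bound} we prove the one-step inequality (Lemma~\ref{lem:step}). It holds for every gradient sequence and does not involve the learning rates.
\item In Section~\ref{sec:proof} we deduce Theorem~\ref{thm:main} from one telescoping sum.
\end{enumerate}
The elementary reduction in Sections~\ref{sec:prelim} and~\ref{sec:warm} follows \citet{xieli}. We prove it in full, so no result of their paper is assumed. Section~\ref{sec:related} compares the two proofs.

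\section{Preliminaries and Notations}\label{sec:prelim}

\paragraph{Notations:} Vectors are bold. Once a coordinate is fixed, $x_t,g_t,m_t,v_t,\Delta_t$ denote the entries in that coordinate, and $x_\infty,g_\infty$ denote the entries of $\vx_\infty,\nabla L(\vx_\infty)$. If $v_t=0$, then $g_1=\dots=g_t=m_t=0$, and we set $\Delta_t=0$.

A non-increasing schedule with infinite sum is positive. We write
\[
S_T=\sum_{t=1}^T\eta_t,\qquad \avg_T(a_t)=\frac1{S_T}\sum_{t=1}^T\eta_ta_t .
\]
Since $S_T\to\infty$, any fixed initial segment has vanishing weight. In particular, $a_t\to a$ implies $\avg_T(a_t)\to a$.

\begin{definition}[KKT points]
A point $\vx$ with $\norm{\vx}_\infty\le1/\lambda$ is a KKT point of the problem in Theorem~\ref{thm:main} if there is $s\ge0$ such that $s(\norm{\vx}_\infty-1/\lambda)=0$ and $-\nabla L(\vx)$ is a subgradient of $s\norm{\cdot}_\infty$ at $\vx$.
\end{definition}

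This condition can be checked one coordinate at a time.

\begin{lemma}\label{lem:kkt}
Suppose $\norm{\vx}_\infty\le1/\lambda$, and $\lambda\vx_j=-\sign(\partial_jL(\vx))$ whenever $\partial_jL(\vx)\ne0$. Then $\vx$ is a KKT point, and it is a constrained minimizer if $L$ is convex.
\end{lemma}

\begin{proof}
Put $\vg=\nabla L(\vx)$ and $s=\norm{\vg}_1$. The hypotheses give $-\inner{\vg}{\vx}=s/\lambda=s\norm{\vx}_\infty$. Hence for every $\vy$,
\[
\inner{\vg}{\vy-\vx}\ge s\norm{\vx}_\infty-s\norm{\vy}_\infty=s\,(1/\lambda-\norm{\vy}_\infty).
\]
The inequality is the subgradient condition. For convex $L$ and feasible $\vy$, the same display gives $L(\vy)-L(\vx)\ge\inner{\vg}{\vy-\vx}\ge0$.
\end{proof}

\section{Warm Up: Sign-like Updates with Weight Decay}\label{sec:warm}

Only two properties of the updates are needed. Both are immediate for SignGD, where $\vDelta_t=\sign(\vg_t)$.

\begin{lemma}\label{lem:warm}
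Let $\eta_t>0$ with $\sum_t\eta_t=\infty$, and suppose the iterates $\vx_t=\vx_{t-1}-\eta_t(\vDelta_t+\lambda\vx_{t-1})$ converge to $\vx_\infty$. Assume that in each coordinate
\begin{enumerate}
\item[(i)] $\Delta_t\to\sign(g_\infty)$ if $g_\infty\ne0$;
\item[(ii)] $\limsup_{T\to\infty}\avg_T(\Delta_t^2)\le1$.
\end{enumerate}
Then $\vx_\infty$ is a KKT point, and it is a constrained minimizer if $L$ is convex.
\end{lemma}

\begin{proof}
Summing the update rule gives
\[
\avg_T(\Delta_t)=\frac{x_0-x_T}{S_T}-\lambda\avg_T(x_{t-1})\longrightarrow-\lambda x_\infty .
\]
So (i) gives $\lambda x_\infty=-\sign(g_\infty)$ if $g_\infty\neq0$. Since $(\avg_T(\Delta_t))^2\le\avg_T(\Delta_t^2)$, (ii) gives $|\lambda x_\infty|\le1$. Now apply Lemma~\ref{lem:kkt}.
\end{proof}

\section{Implicit Bias of AdamW}\label{sec:adamw}

We now verify the two properties for AdamW. All of the difficulty is in (ii). Throughout this section we fix a coordinate and assume $\beta_1\le\beta_2$.

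\subsection{One-step upper bound for the update size of Adam}\label{sec:bound}

Set $g_t=v_t=0$ for $t\le0$. The weights $w_i=(1-\beta_1)\beta_1^i$, $i\ge0$, sum to $1$, and $m_t=\sum_{i\ge0}w_ig_{t-i}$. We average the second moment with these same weights, and define
\[
z_t=\sum_{i\ge0}w_iv_{t-i},\qquad b_1=\frac{\beta_1}{1-\beta_1},\qquad b_2=\frac{\beta_2}{1-\beta_2},\qquad c=b_2-b_1\ge0 .
\]
From the first nonzero gradient onward, both $v_t$ and $z_t$ are positive.

\begin{lemma}\label{lem:step}
For every real sequence $\{g_t\}_{t=1}^\infty$ and every $t$ with $z_{t-1}>0$,
\[
\Delta_t^2\le1+c\ln\frac{z_t}{z_{t-1}} .
\]
\end{lemma}

\begin{proof}
The recursions $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $z_t=\beta_1z_{t-1}+(1-\beta_1)v_t$ hold for all integers $t$, and can be written as
\begin{equation}\label{eq:invert}
g_t^2=v_t+b_2(v_t-v_{t-1}),\qquad v_t=z_t+b_1(z_t-z_{t-1}).
\end{equation}
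Convexity of the square, followed by these two identities in turn, gives
\begin{equation}\label{eq:linear}
m_t^2\le\sum_{i\ge0}w_ig_{t-i}^2=z_t+b_2(z_t-z_{t-1})=v_t+c\,(z_t-z_{t-1}).
\end{equation}
Moreover,
\begin{equation}\label{eq:log}
z_t-z_{t-1}\le z_t\ln\frac{z_t}{z_{t-1}}\le v_t\ln\frac{z_t}{z_{t-1}} .
\end{equation}
The first inequality is $1-1/r\le\ln r$. The second holds because $v_t-z_t=b_1(z_t-z_{t-1})$ has the same sign as the logarithm. Substitute \eqref{eq:log} into \eqref{eq:linear} and divide by $v_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We check the two conditions of Lemma~\ref{lem:warm}. Continuity of $\nabla L$ gives $g_t\to g_\infty$.

(i) A moving average of a convergent sequence has the same limit, so $m_t\to g_\infty$ and $v_t\to g_\infty^2$. Thus $\Delta_t\to\sign(g_\infty)$ if $g_\infty\ne0$.

(ii) If every $g_t$ is zero, so is every $\Delta_t$. Otherwise choose $\tau$ with $g_\tau\ne0$, and let $G=\sup_t|g_t|<\infty$. For $t\ge\tau$ we have $0<z_t\le G^2$, so $\phi_t=c\ln(G^2/z_t)$ is nonnegative. By Lemma~\ref{lem:step} and $\eta_t\le\eta_{t-1}$,
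\begin{equation}\label{eq:telescope}
\eta_t(\Delta_t^2-1)\le\eta_t(\phi_{t-1}-\phi_t)\le\eta_{t-1}\phi_{t-1}-\eta_t\phi_t\qquad(t>\tau).
\end{equation}
Hence $\sum_{t=\tau+1}^T\eta_t(\Delta_t^2-1)\le\eta_\tau\phi_\tau$ for all $T>\tau$. Adding the first $\tau$ terms and dividing by $S_T\to\infty$ gives (ii).
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{The Original Proof:} The closest work is \citet{xieli}, whose proof is the only earlier one of Theorem~\ref{thm:main} that we know. Several ideas above are theirs. They identify $-\lambda\vx_\infty$ with the limit of the averaged updates, and they handle coordinates with $g_\infty\ne0$ as in (i). Their average update bound (their Lemma~4.2) also compares $m_t^2$ with an average of squared gradients, eliminates those gradients using the recursion for $v_t$, and applies $1-1/r\le\ln r$.

The difference is where the logarithm is taken. They apply it to every ratio $v_t/v_{t-i}$ and rearrange the resulting double sum into
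\[
\sum_{t=2}^T\alpha_t\ln\frac{v_t}{v_1},\qquad
\alpha_t=\eta_t\frac{1-\beta_1^{t-1}}{1-\beta_1}-\sum_{i=1}^{T-t}\eta_{t+i}\beta_1^{i-1}.
\]
The coefficients depend on the horizon and can have either sign, while the logarithms tend to $-\infty$ in the hard case $g_\infty=0$. To control this sum, their Appendix~B.2 bounds $\alpha_t$ from both sides, bounds the rate at which $v_t$ can decay, splits the sum at a time after which $v_t\le v_1$, separates the terms by the sign of $\alpha_t$, and sums the series $\sum_t(t-1)\beta_1^t$.

Our contribution is to introduce $z_t$ and take a single logarithm after averaging. The error is then an exact difference, and neither the rearrangement nor any of those five steps is needed. In particular, a small second moment needs no estimate: a small $z_T$ only enlarges the term $\eta_T\phi_T$ that we discard when summing \eqref{eq:telescope}.

\paragraph{Size of Adam Updates:} The comparison between Adam and SignGD is developed by \citet{balles} and \citet{kunstner}. Telescoping logarithms of the second moment are a standard tool for adaptive methods. For example, \citet{defossez} use them to bound $\sum_{t\le T}m_t^2/v_t$. The coefficient of $T$ in that bound exceeds $1$, which suffices for convergence rates but does not identify the radius $1/\lambda$. For a continuous-time model, \citet{fernandez} expand the two moments in the logarithmic drift of the gradient magnitude, on intervals where the gradient coordinates do not vanish. Lemma~\ref{lem:step} expresses a related effect as an inequality for the discrete algorithm, with no condition on how the gradients vary.

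\paragraph{Implicit Regularization:} \citet{chen} give a constrained optimization interpretation of Lion through a Lyapunov function. For Adam without weight decay, $\ell_\infty$ margin maximization was proved by \citet{zhang24} for linear models and by \citet{gronicha} for smooth homogeneous models, and \citet{gronichb} show that it depends on the schedule. \citet{zhang26} use Theorem~\ref{thm:main} as an input to a study of mode connectivity. \citet{wang} examine when a continuous-time AdamW with a positive stability constant converges.

\section{Discussion and Future Works}\label{sec:discussion}

The two ordering assumptions each enter at one place. We use $\beta_1\le\beta_2$ only through $c\ge0$, and we compare consecutive learning rates only in \eqref{eq:telescope}. The proof also covers bias correction, which multiplies $\Delta_t$ by $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$. This factor tends to $1$, so it preserves (i) and (ii).

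Lemma~\ref{lem:step} is also useful away from the limit. Its constant $c$ is the best possible (Appendix~\ref{app:sharp}). It also gives the following counterpart of the finite-time norm bound in Lemma~4.3 of \citet{xieli}, which we prove in Appendix~\ref{app:norm}. Neither fact is used for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:norm}
Run AdamW with $\beta_1\le\beta_2$ and a constant learning rate $0<\eta<1/\lambda$ on an arbitrary gradient sequence. In every coordinate with $g_1\ne0$, and for every $T\ge1$,
\[
\lambda^2x_T^2-1\le(1-\lambda\eta)^{T-1}(\lambda^2x_1^2-1)+c\lambda\eta\ln\frac{z_T}{\min_{1\le t\le T}z_t}.
\]
\end{corollary}

Like the original theorem, our result assumes that the iterates converge. A natural next question is whether $\phi_t$ can be combined with the loss to give convergence guarantees for the constrained problem.

\section{Conclusions}

When $\beta_1\le\beta_2$, a squared Adam update exceeds $1$ by at most a constant times the increment of $\ln z_t$. Summing these increments shows that the updates have asymptotic mean square at most $1$ along a convergent trajectory. The theorem of Xie and Li then follows just as it does for SignGD.

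\appendix
\section{Omitted Proofs in Section~\ref{sec:discussion}}

\subsection{Optimality of the constant in Lemma~\ref{lem:step}}\label{app:sharp}

Take $g_t=e^{\delta t/2}$ for $t\ge1$, with $\delta>0$. Summing geometric series shows that, as $t\to\infty$,
\[
\frac{m_t}{g_t}\to\frac1{1+b_1(1-e^{-\delta/2})},\qquad
\frac{v_t}{g_t^2}\to\frac1{1+b_2(1-e^{-\delta})},
\]
and that $z_t/g_t^2$ has a finite positive limit. Therefore $\ln(z_t/z_{t-1})\to\delta$, while
\[
\Delta_t^2\to\frac{1+b_2(1-e^{-\delta})}{\bigl(1+b_1(1-e^{-\delta/2})\bigr)^2}=1+c\delta+O(\delta^2).
\]
Letting $\delta\to0$ shows that Lemma~\ref{lem:step} fails for every constant smaller than $c$.

\subsection{Proof of Corollary~\ref{cor:norm}}\label{app:norm}

\begin{proof}
Put $\gamma=\lambda\eta$, $e_t=\lambda^2x_t^2-1$ and $\psi_t=c\ln(z_t/\min_{1\le s\le T}z_s)$, so that $\psi_t\ge0$ for $1\le t\le T$. Since $\lambda x_t=(1-\gamma)\lambda x_{t-1}+\gamma(-\Delta_t)$, convexity of the square and Lemma~\ref{lem:step} give, for $2\le t\le T$,
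\[
e_t\le(1-\gamma)e_{t-1}+\gamma(\Delta_t^2-1)\le(1-\gamma)e_{t-1}+\gamma(\psi_t-\psi_{t-1}).
\]
As $\psi_{t-1}\ge0$, this implies $e_t-\gamma\psi_t\le(1-\gamma)(e_{t-1}-\gamma\psi_{t-1})$. Iterating and using $\psi_1\ge0$, we obtain $e_T\le(1-\gamma)^{T-1}e_1+\gamma\psi_T$.
\end{proof}

\end{document}
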